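\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\ev}{\mathbf{e}_2}

\begin{document}
\title{An order barrier of $2/5$ for the bubble enriched Morley method in
optimal control with gradient and control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} {\small We study the energy norm error of the bubble
enriched Morley method of Porwal and Shakya for an elliptic control problem with
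bounds on the control and on the gradient of the state. For Lipschitz control
bounds and under the Slater condition, we prove that the error is
$O((h|\log h|)^{2/5})$ on convex polygons with angles below $5\pi/7$. The exponent
cannot be raised. We construct a problem on a triangle, with constant control
bounds and with $C^\infty$ desired and optimal states, whose error is of exact
order $h^{2/5}$ on every quasi-uniform family of meshes. For this problem the
smallest error on shape regular meshes with at most $N$ triangles is of exact order
$N^{-1/2}\log N$, so no grading recovers the interpolation order $N^{-1/2}$. The
results persist if further polynomial bubbles of bounded degree are added. The
cause is that the two discrete constraints act on disjoint degrees of freedom.}

\section{Introduction}
Pointwise constraints on the state of a partial differential equation give rise
to Lagrange multipliers that are only measures. Error estimates for such
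optimization problems are therefore often weaker than interpolation estimates, and
one would like to know whether the loss belongs to the proof or to the method.

For bounds on the values of the state, a successful strategy is to eliminate the
control and to discretize the resulting fourth order variational inequality; see
Liu, Gong and Yan \cite{LGY} and Brenner and Sung \cite{BS}. The authors of
\cite{BGPS} added control constraints to this framework by means of the Morley
element.

For bounds on the gradient, optimality conditions go back to Casas and
Fern\'andez \cite{CF}. Deckelnick, G\"unther and Hinze \cite{DGH} obtained the order
$h^{1/2}|\log h|^{1/2}$ for the control in a Raviart--Thomas discretization with
control constraints. G\"unther and Hinze \cite{GH} and Ortner and Wollner \cite{OW}
analyzed continuous elements for the state equation. Brenner, Sung and Wollner
\cite{BSW} treated the fourth order formulation in one dimension, and Gong and Tan
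\cite{GT} used a different regularization that leads to a second order inequality.
Penalization of the constraint was studied by Hinterm\"uller and Kunisch \cite{HK}.

Porwal and Shakya \cite{PS} discretized the fourth order formulation in two
dimensions. They impose both constraints on element means, and they enrich the
Morley element so that interpolation preserves feasibility. Their Theorem~4.1
states the order $\min\{\gamma-\delta,1-\gamma-\delta\}$ in the energy norm. Their
Remark~4.3 evaluates this exponent for states in $W^{2,r}$, and for $r=4$ it gives
every order below $1/2$.

Our aim is to find the order that this method really guarantees. We consider
\begin{equation}\label{ocp}
\min\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\beta2\int_\Omega u^2\,dx
\end{equation}
over $(y,u)\in H^1_0(\Omega)\times L^2(\Omega)$, subject to
\begin{equation}\label{cons}
-\Delta y=u,\qquad |\nabla y|\le1,\qquad u_a\le u\le u_b\qquad\text{in }\Omega .
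\end{equation}
As in \cite{PS}, $\beta>0$, $y_d\in L^2(\Omega)$, and
$u_a,u_b\in W^{1,\infty}(\Omega)$ satisfy $u_a<u_b$ on $\bar\Omega$. The domain in
\cite{PS} is described as smooth, but the scheme triangulates it exactly and rests
on the identity \eqref{hess} below, which is a property of polygons. We therefore
let $\Omega$ be a convex polygon, with largest angle $\omega$. We prove the following.
\begin{enumerate}
\item If the Slater condition holds and $\omega<5\pi/7$, the energy error on shape
regular meshes is $O((h|\log h|)^{2/5})$. For larger angles the usual corner term
is added (Theorem~\ref{thm:upper}).
\item There is a problem of this class, with constant $u_a,u_b$ and with $y_d$ and
the optimal state in $C^\infty(\bar\Omega)$, whose error lies between $ch^{2/5}$ and
$Ch^{2/5}$ on all fine quasi-uniform meshes (Theorem~\ref{thm:lower}). Thus the
orders between $2/5$ and $1/2$ stated in \cite{PS} do not hold in general on polygons.
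\item For the same problem, every shape regular mesh with $N$ triangles gives an
error of at least $cN^{-1/2}\log N$, and this is attained (Theorem~\ref{thm:graded}).
\end{enumerate}
The lower bounds concern the energy norm. We claim none for the $L^2$ error of the
control, and we do not know whether the logarithm in the first result is needed.

The mechanism is as follows. The discrete gradient constraint sees only the edge
means of a function, and the discrete control constraint sees only the edge means
of its normal derivative. Nothing but the energy ties the two together, and it
does so like a penalty with parameter $h^{-2}$. In particular the discrete problem
is solvable even when \eqref{cons} is contradictory (Proposition~\ref{prop:feas}).
If the gradient bound is reached at one boundary point, the penalty spreads the
multiplier over a box with sides $\rho^{1/2}$ and $\rho$. This costs
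$\rho+h^2\rho^{-3/2}$, which is at best of order $h^{4/5}$.

Several tools are borrowed. Balances of this type, governed by the shape of the
state at a contact point, occur in the analysis of Moreau--Yosida regularization
by Hinterm\"uller, Schiela and Wollner \cite{HSW}. Duality gaps were used for second
order problems with gradient constraints in \cite{ABKK}. Lemma~\ref{lem:spread} is a
dual form of the difference quotient method, which Frehse \cite{Frehse} applied to
higher order inequalities. We treat nonconformity with an enriching operator, as in
\cite{BGPS,Gallistl,PS}.

Section 2 discusses the optimality conditions and the approximation of the
multiplier. Section 3 describes the discrete problem. Section 4 contains the upper
bound, and Section 5 the example and the lower bounds.

\section{The control problem}
Here we express optimality through a duality gap, and show that the multiplier
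can be spread along segments at a small cost in this gap.

We write $(\cdot,\cdot)$ for the integral of a product over $\Omega$, $\|\cdot\|$ for
the $L^2(\Omega)$ norm, and $f^\pm=\max\{\pm f,0\}$. The space of $\mathbb R^2$-valued
measures on $\bar\Omega$, with the total variation norm, is $\Mc$. Positive constants
$c,C$ may depend on the data and on the mesh regularity and polynomial degree fixed
in Section~3, but not otherwise on the mesh.

Let $S\phi\in H^1_0(\Omega)$ solve $-\Delta S\phi=\phi$, and let $G$ be the Green
function. We use the following known facts. The operator $S$ is bounded from $L^r$
to $W^{2,r}\subset C^1(\bar\Omega)$ for some $r>2$, and from $H^s$ to $H^{2+s}$ for
$0\le s<s_\Omega:=\min\{1/2,\pi/\omega-1\}$. Moreover
\begin{equation}\label{hess}
(D^2v,D^2w)=(\Delta v,\Delta w)\qquad\forall v,w\in H^2(\Omega)\cap H^1_0(\Omega);
\end{equation}
see \cite{Grisvard,Dauge}. Since $\Omega$ is convex, we have \cite{Fromm}
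\begin{equation}\label{green}
|\nabla_zG(x,z)|\le C|x-z|^{-1},\qquad |\nabla_x\nabla_zG(x,z)|\le C|x-z|^{-2}.
\end{equation}
Finally, on a compact subset of $\bar\Omega$ containing no corner, odd reflection and
the classical estimate for the Newtonian potential give, with $C$ depending on the set,
\begin{equation}\label{loglip}
|\nabla S\phi(x)-\nabla S\phi(x')|\le Ct|\log t|\,\|\phi\|_{L^\infty}
\qquad\text{if }|x-x'|\le t\le\tfrac12 .
\end{equation}

Put $U=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ and
\[
\Kc=\{Su:\ u\in U,\ |\nabla Su|\le1\},\qquad \Ac(v,w)=\beta(D^2v,D^2w)+(v,w).
\]
If $\Kc\neq\emptyset$, the optimal state $y^*=Su^*$ is the unique element of $\Kc$ with
\begin{equation}\label{vi}
\Ac(y^*,y-y^*)\ge(y_d,y-y^*)\qquad\forall y\in\Kc .
\end{equation}
The \emph{Slater condition} asks for some $\hat y\in\Kc$ with
$\max_{\bar\Omega}|\nabla\hat y|<1$.

For the moment let $y^*=Su^*$ be any element of $\Kc$. For $m\in\Mc$ define the
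adjoint state $p_m\in L^{r/(r-1)}(\Omega)$ by
\begin{equation}\label{adj}
(p_m,\phi)=(y^*-y_d,S\phi)+\int\nabla S\phi\cdot dm\qquad\forall\phi\in L^r(\Omega).
\end{equation}
If $m\in L^2(\Omega)^2$, then $p_m\in H^1_0(\Omega)$ and
\begin{equation}\label{adjweak}
(\nabla p_m,\nabla v)=(y^*-y_d,v)+(m,\nabla v)\quad\forall v\in H^1_0(\Omega),
\qquad\|\nabla p_m\|\le C+\|m\| .
\end{equation}
The \emph{gap} of $m$ is $\Gc(m)=\Gc_1(m)+\Gc_2(m)$, where
\[
\Gc_1(m)=\|m\|_\Mc-\int\nabla y^*\cdot dm,\qquad
\Gc_2(m)=\sup_{u\in U}\Big[-(p_m+\beta u^*,u-u^*)-\frac\beta2\|u-u^*\|^2\Big].
\]
Both terms are nonnegative. Both are suprema of weak-$*$ continuous affine
functions of $m$, so the gap of an average of measures is at most the average of
their gaps. Inserting $u^*+t(u-u^*)$ in the supremum, we find
\begin{equation}\label{scale}
-(p_m+\beta u^*,u-u^*)\le\frac1t\,\Gc_2(m)+\frac{t\beta}2\|u-u^*\|^2
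\qquad\forall u\in U,\ 0<t\le1 .
\end{equation}
Expanding the square and using \eqref{adj} with $\phi=u^*$, we also find
\begin{equation}\label{gapPhi}
\Gc(m)=\|m\|_\Mc+\Phi(p_m)+\text{const},\qquad
\Phi(p):=\sup_{u\in U}\Big[-(p,u)-\frac\beta2\|u\|^2\Big].
\end{equation}
The functional $\Phi$ is Lipschitz on $L^1(\Omega)$, because $U$ is bounded in $L^\infty(\Omega)$.

The Karush--Kuhn--Tucker conditions (cf.\ \cite{CF}) take the following form.
\begin{theorem}\label{thm:kkt}
If $\Gc(\mu)=0$ for some $\mu\in\Mc$, then $y^*$ is optimal. If $y^*$ is optimal and
the Slater condition holds, such a $\mu$ exists.
\end{theorem}
\begin{proof}
By \eqref{scale}, $\Gc(\mu)=0$ is equivalent to
\begin{equation}\label{kkt}
\int\nabla y^*\cdot d\mu=\|\mu\|_\Mc,\qquad(p_\mu+\beta u^*,u-u^*)\ge0\quad\forall u\in U .
\end{equation}
For $y=Su\in\Kc$, the difference of the two sides of \eqref{vi} equals
$(p_\mu+\beta u^*,u-u^*)+\int\nabla(y^*-y)\cdot d\mu$, which is then nonnegative.
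Conversely, \eqref{kkt} is the Lagrange multiplier rule for a convex problem on $U$
with the constraint that $\nabla Su$ lie in the unit ball of $C(\bar\Omega)^2$. The
rule applies because $\nabla\hat y$ is an interior point of that ball.
\end{proof}

In the rest of this section the Slater condition holds, $y^*$ is optimal, $\mu$
satisfies \eqref{kkt}, $p^*=p_\mu$ and $\lambda=p^*+\beta u^*$. Then
\begin{equation}\label{proj}
u^*=\max\{u_a,\min\{u_b,-p^*/\beta\}\},\qquad
\lambda^+=(p^*+\beta u_a)^+,\qquad\lambda^-=(p^*+\beta u_b)^- .
\end{equation}
The support of $\mu$ lies in $\{|\nabla y^*|=1\}$. It contains no corner, since
$\nabla y^*$ vanishes at the corners.

\begin{lemma}\label{lem:reg}
We have $y^*\in H^{2+s}(\Omega)$ for $0\le s<s_\Omega$.
\end{lemma}
\begin{proof}
We have $p^*=S(y^*-y_d)+\int\nabla_zG(\cdot,z)\cdot d\mu(z)$. For a small vector $a$, use
the first bound in \eqref{green} where $|x-z|\le2|a|$ and the second elsewhere. This gives
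\[
\|p^*(\cdot+a)-p^*\|_{L^1(\Omega\cap(\Omega-a))}\le C|a|\,\big|\log|a|\big| .
\]
By \eqref{proj} the same holds for $u^*$. As $u^*$ is bounded, the bound also holds
for the square of the $L^2$ norm of $u^*(\cdot+a)-u^*$. Hence $u^*\in H^s(\Omega)$ for
all $s<1/2$.
\end{proof}

By \eqref{loglip}, moving the mass of $\mu$ by a distance $\ell$ costs at most
$C\ell|\log\ell|$ in the gap. A symmetric displacement parallel to the boundary is
much cheaper.

\begin{lemma}\label{lem:spread}
For every small $\ell>0$ there is $\nu\in\Mc$, supported within distance $\ell$ of the
support of $\mu$, such that $\|\nu\|_\Mc\le\|\mu\|_\Mc$,
\[
\Gc(\nu)\le C\ell^2|\log\ell|^2,\qquad\text{and}\qquad
|\nu|(B)\le C\ell^{-1}\operatorname{diam}B\quad\text{for all Borel sets }B .
\]
\end{lemma}
\begin{proof}
Let $\tau_j$ be a unit tangent of the $j$th side of $\Omega$. Choose nonnegative
$\chi_j\in C^\infty(\bar\Omega)$, vanishing near all the other closed sides, such that
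$\sum_j\chi_j\le1$ with equality on the support of $\mu$. For small $t>0$ put $L=|\log t|$ and
\[
\delta_j^\pm f=f(\cdot\pm t\tau_j)-f,\qquad
\delta_j^2=\delta_j^++\delta_j^-=-\delta_j^-\delta_j^+,\qquad
M_tf=f+\frac12\sum_j\chi_j\delta_j^2f .
\]
Small translations along $\tau_j$ keep the support of $\chi_j$ in $\bar\Omega$ and away
from the corners. Hence $M_tf(x)$ is a convex combination of values of $f$ on
$\bar\Omega$. Define $\mu_t$ by $\int f\cdot d\mu_t=\int M_tf\cdot d\mu$, so that
$\|\mu_t\|_\Mc\le\|\mu\|_\Mc$. Products with $\chi_j$ or its derivatives are extended by zero.

\emph{Step 1: the adjoint state of $\mu_t$.} Let $\|\phi\|_{L^\infty}\le1$ and $v=S\phi$.
Let $\chi$ be $\chi_j$ or one of its first derivatives, and let $\delta$ be $\delta_j^-$
or $\delta_j^2$. Then $\chi\,\delta v\in W^{2,r}(\Omega)\cap H^1_0(\Omega)$. Testing \eqref{adj}
with $-\Delta(\chi\,\delta v)$ gives
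\begin{equation}\label{comm}
\begin{split}
(\chi p^*,\delta\phi)-\int\chi\,\delta\nabla v\cdot d\mu
={}&2(p^*\nabla\chi,\delta\nabla v)+\big(p^*\Delta\chi+\chi(y^*-y_d),\delta v\big)\\
&+\int\delta v\,\nabla\chi\cdot d\mu .
\end{split}
\end{equation}
For $\delta=\delta_j^-$, every term other than $(\chi p^*,\delta\phi)$ is $O(tL)$ by
\eqref{loglip}. The adjoint of $\delta_j^-$ is $\delta_j^+$, so
\begin{equation}\label{firstdiff}
\|\delta_j^+(\chi p^*)\|_{L^1}\le CtL .
\end{equation}
Now take $\chi=\chi_j$ and $\delta=\delta_j^2$. By \eqref{loglip},
$|\delta_j^2v|\le Ct^2L$ on the support of $\chi_j$. By \eqref{loglip} and \eqref{firstdiff},
\[
|(p^*\nabla\chi_j,\delta_j^2\nabla v)|=|(\delta_j^+(p^*\nabla\chi_j),\delta_j^+\nabla v)|\le Ct^2L^2 .
\]
The right side of \eqref{comm} is thus $O(t^2L^2)$. Summing over $j$, we obtain
\begin{equation}\label{pmut}
|(p_{\mu_t},\phi)-(p^*,M_t\phi)|\le Ct^2L^2\|\phi\|_{L^\infty}\qquad\forall\phi\in L^\infty(\Omega).
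\end{equation}

\emph{Step 2: the gap of $\mu_t$.} Let $u\in U$ and $w=M_tu$. Then
$M_tu_a\le w\le M_tu_b$, and Jensen's inequality gives
\[
\|w\|^2\le\int_\Omega M_t(u^2)\,dx=\|u\|^2+\frac12\sum_j(u^2,\delta_j^2\chi_j)\le\|u\|^2+Ct^2 .
\]
The supremum defining $\Phi(p^*)$ is attained at $u^*$. Concavity and complementarity yield
\begin{align*}
-(p^*,w)-\frac\beta2\|w\|^2-\Phi(p^*)&\le-(\lambda,w-u^*)=(\lambda^+,u_a-w)+(\lambda^-,w-u_b)\\
&\le(\lambda^+,u_a-M_tu_a)+(\lambda^-,M_tu_b-u_b)\\
&=\frac12\sum_j\Big[(\delta_j^+(\chi_j\lambda^+),\delta_j^+u_a)
-(\delta_j^+(\chi_j\lambda^-),\delta_j^+u_b)\Big].
\end{align*}
By \eqref{proj} and \eqref{firstdiff}, $\|\delta_j^+(\chi_j\lambda^\pm)\|_{L^1}\le CtL$. The
bounds $u_a,u_b$ are Lipschitz, so the last line is at most $Ct^2L$. With
\eqref{pmut} for $\phi=u$ we conclude that $\Phi(p_{\mu_t})\le\Phi(p^*)+Ct^2L^2$. Now
\eqref{gapPhi} and $\Gc(\mu)=0$ give $\Gc(\mu_t)\le Ct^2L^2$.

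\emph{Step 3: averaging.} The measure $\nu=\ell^{-1}\int_0^\ell\mu_t\,dt$ has the stated
support, mass and gap. It satisfies
\[
\int f\cdot d\nu=\sum_j\int\chi_j(z)\Big(\frac1{2\ell}\int_{-\ell}^\ell f(z+t\tau_j)\,dt\Big)\cdot d\mu(z).
\]
A line meets $B$ in a set of length at most $\operatorname{diam}B$, which gives the last assertion.
\end{proof}

\section{Finite element discretization}
We now recall the method and isolate the structure that limits its accuracy.

Let $\Tc_h$ be a conforming triangulation of $\Omega$ with $N$ triangles, whose angles
are bounded below by a fixed positive number. Let $h_T=\operatorname{diam}T$ and
$h=\max h_T$, and let $h_\Tc$ be the function equal to $h_T$ on $T$.
Quasi-uniformity, that is $h_T\ge ch$, is assumed only where stated. The
$L^2$ projection onto piecewise constants is $Q_h$, and $D_h^2$, $\Delta_h$ act elementwise.

Let $X_h$ consist of the piecewise $H^2$ functions $v\in H^1_0(\Omega)$ for which
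$\int_e\partial_nv\,ds$ is single valued on every interior edge $e$. With the cubic
bubble $b_T$, the enriched Morley space is
\[
V_h^{\min}=\{v\in X_h:\ v|_T\in\mathbb P_2+b_T\mathbb P_1\quad\forall T\in\Tc_h\}.
\]
This is the element of Nilssen, Tai and Winther \cite{NTW}, to which \cite{PS} refers.
Its degrees of freedom are the vertex values, the edge means of $v$ and the edge
means of $\partial_nv$. The last ones are free on $\partial\Omega$, as the interpolation
operator of \cite{PS} requires. We allow further enrichment: fix $k\ge4$, and let
$V_h$ be any linear space with
\[
V_h^{\min}\subset V_h\subset\{v\in X_h:\ v|_T\in\mathbb P_k\quad\forall T\in\Tc_h\}.
\]
Set $\Ac_h(v,w)=\beta(D_h^2v,D_h^2w)+(v,w)$, $\|v\|_h^2=\Ac_h(v,v)$ and
\[
\Kc_h=\{v\in V_h:\ |Q_h\nabla v|\le1,\quad Q_hu_a\le-Q_h\Delta_hv\le Q_hu_b\}.
\]
The discrete state $y_h^*$ minimizes $\frac12\|v\|_h^2-(y_d,v)$ over $\Kc_h$. Equivalently,
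\begin{equation}\label{dvi}
R_h(v-y_h^*)\ge0\quad\forall v\in\Kc_h,\qquad\text{where }R_h(v):=\Ac_h(y_h^*,v)-(y_d,v).
\end{equation}
We write $u_h=-Q_h\Delta_hy_h^*$. On each triangle $u_h$ is a convex combination of
$Q_hu_a$ and $Q_hu_b$. The same combination of $u_a$ and $u_b$ defines $\tilde u_h$ with
\begin{equation}\label{utilde}
\tilde u_h\in U,\qquad Q_h\tilde u_h=u_h,\qquad\|\tilde u_h-u_h\|\le Ch .
\end{equation}

\noindent\textbf{The interpolation operators.} Let $\pi_h:X_h\to V_h^{\min}$ preserve all
degrees of freedom. The divergence theorem and the Bramble--Hilbert lemma give
\begin{equation}\label{pi}
Q_h\nabla\pi_hv=Q_h\nabla v,\qquad Q_h\Delta_h\pi_hv=Q_h\Delta_hv,\qquad
\|v-\pi_hv\|_h\le C\|(I-Q_h)D_h^2v\| .
\end{equation}
In particular $\pi_h$ is bounded in $\|\cdot\|_h$, and $\pi_h\Kc\subset\Kc_h$.

For a Lipschitz function $\varphi$ vanishing on $\partial\Omega$, let
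$\pi_h^0\varphi\in V_h^{\min}$ have the vertex values and edge means of $\varphi$, but
\emph{zero} means of the normal derivative. This operator reproduces constants on
each triangle, so scaling gives $|\pi_h^0\varphi|_{H^2(T)}\le C\|\nabla\varphi\|_{L^\infty(T)}$.
If $N_\varphi$ triangles meet the support of $\varphi$, then
\begin{equation}\label{pi0}
Q_h\nabla\pi_h^0\varphi=Q_h\nabla\varphi,\qquad Q_h\Delta_h\pi_h^0\varphi=0,\qquad
\|\pi_h^0\varphi\|_h\le CN_\varphi^{1/2}\|\nabla\varphi\|_{L^\infty}.
\end{equation}
Thus $\pi_h^0\varphi$ changes the discrete gradient without changing the discrete control.

For $v\in X_h$, let $\sigma_hv\in H(\operatorname{div};\Omega)$ be the lowest order
Raviart--Thomas field with the same edge fluxes as $\nabla v$. Then
\begin{equation}\label{rt}
\operatorname{div}\sigma_hv=Q_h\Delta_hv,\qquad\|h_\Tc^{-1}(\nabla v-\sigma_hv)\|\le C\|v\|_h .
\end{equation}

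\noindent\textbf{The enriching operator.} There is a linear map
$E_h:X_h\to H^2(\Omega)\cap H^1_0(\Omega)$ with
\begin{equation}\label{enrich}
Q_hD^2E_hv=Q_hD_h^2v,\qquad\|D^2E_hv\|\le C\|v\|_h .
\end{equation}
Indeed, the Morley interpolant of $v$ has the Hessian $Q_hD_h^2v$. One applies to it
the Hsieh--Clough--Tocher enrichment that preserves vertex values and edge means of
the normal derivative \cite{Gallistl,BGPS}. The construction is local and needs only
shape regularity.

\begin{proposition}\label{prop:feas}
Whether or not $\Kc$ is empty, some function in $V_h$ satisfies all constraints of
$\Kc_h$ strictly. If $\Kc=\emptyset$, then $ch^{-1}\le\|y_h^*\|_h\le Ch^{-1}$ on all
sufficiently fine quasi-uniform meshes.
\end{proposition}
\begin{proof}
Put $v=(\pi_h-\pi_h^0)S\big(\frac12(u_a+u_b)\big)$. By \eqref{pi} and \eqref{pi0},
$Q_h\nabla v=0$ and $-Q_h\Delta_hv=\frac12Q_h(u_a+u_b)$. Moreover $\|v\|_h\le CN^{1/2}$, which
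gives the upper bound by minimality of $y_h^*$.

If $\Kc=\emptyset$, the compact set $\nabla S(U)\subset L^2(\Omega)^2$ has positive distance
from $\{g:|g|\le1\}$. For $w\in H^1_0(\Omega)$, \eqref{rt} gives
\[
(\nabla(y_h^*-S\tilde u_h),\nabla w)=(\nabla y_h^*-\sigma_hy_h^*,\nabla w)+(u_h-\tilde u_h,w).
\]
By \eqref{rt}, \eqref{utilde} and the Poincar\'e inequality,
$c\le\|Q_h\nabla y_h^*-\nabla S\tilde u_h\|\le Ch(1+\|y_h^*\|_h)$.
\end{proof}

From now on $\Kc\ne\emptyset$ and $y^*$ is the optimal state. For $m\in L^2(\Omega)^2$ put
\[
\eta(m)=h+\|(I-Q_h)D^2y^*\|+\|h_\Tc\nabla p_m\| .
\]
\begin{lemma}\label{lem:cons}
For $m\in L^2(\Omega)^2$ and $v\in X_h$,
\[
\big|\Ac_h(y^*,v)-(y_d,v)+(p_m+\beta u^*,Q_h\Delta_hv)+(m,\nabla v)\big|\le C\eta(m)\|v\|_h .
\]
\end{lemma}
\begin{proof}
Write $\simeq$ for equality up to $C\eta(m)\|v\|_h$. By \eqref{enrich} and \eqref{hess},
\[
(D^2y^*,D_h^2v)\simeq(D^2y^*,D^2E_hv)=-(u^*,\Delta E_hv)\simeq-(u^*,Q_h\Delta_hv).
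\]
By \eqref{adjweak} and \eqref{rt},
\[
(y^*-y_d,v)+(m,\nabla v)=(\nabla p_m,\nabla v)\simeq(\nabla p_m,\sigma_hv)=-(p_m,Q_h\Delta_hv).
\]
Multiply the first relation by $\beta$ and add the second.
\end{proof}

\section{Error Estimates}
We first bound the error in terms of an arbitrary approximate multiplier. The
estimate also controls
\[
\Dc_h:=R_h(\pi_hy^*-y_h^*),
\]
which is nonnegative by \eqref{dvi} and will be needed for the lower bounds.

\begin{lemma}\label{lem:abstract}
For every piecewise constant vector field $m$,
\[
\|y^*-y_h^*\|_h^2+\Dc_h\le C\big(\Gc(m)+\eta(m)^2\big).
\]
\end{lemma}
\begin{proof}
Let $e_h=y_h^*-\pi_hy^*$, $\phi=\tilde u_h-u^*$, $\lambda_m=p_m+\beta u^*$ and $\eta=\eta(m)$.
Then $Q_h\phi=-Q_h\Delta_he_h$ and $\|y^*-\pi_hy^*\|_h\le C\eta$. Since
\[
-\Dc_h=\|e_h\|_h^2+\Ac_h(\pi_hy^*-y^*,e_h)+\Ac_h(y^*,e_h)-(y_d,e_h),
\]
Lemma~\ref{lem:cons} gives
\begin{equation}\label{split}
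\Dc_h+\|e_h\|_h^2\le C\eta\|e_h\|_h-(\lambda_m,Q_h\phi)+(m,\nabla e_h).
\end{equation}
Consider first the term coming from the control constraint. By \eqref{utilde} and
the Poincar\'e inequality, $\|(I-Q_h)\phi\|+\|(I-Q_h)\lambda_m\|\le C\eta$. Also
$\beta\|Q_h\phi\|^2\le2\|e_h\|_h^2$. Hence \eqref{scale} with $t=1/2$ yields
\[
-(\lambda_m,Q_h\phi)\le-(\lambda_m,\phi)+C\eta^2
\le2\Gc_2(m)+\frac12\|e_h\|_h^2+C\eta^2 .
\]
For the term coming from the gradient constraint, \eqref{pi} and $|Q_h\nabla y_h^*|\le1$ give
\[
(m,\nabla e_h)=(m,Q_h\nabla y_h^*)-(m,\nabla y^*)\le\Gc_1(m).
\]
Insert both bounds in \eqref{split}, and use Young's inequality and the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume the Slater condition, and let $0<s<\min\{1/2,\pi/\omega-1\}$. On shape regular
meshes with $h$ sufficiently small,
\[
\|y^*-y_h^*\|_h\le C\big((h|\log h|)^{2/5}+h^s\big).
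\]
If $\omega<5\pi/7$, the term $h^s$ can be omitted.
\end{theorem}
\begin{proof}
Put $L=|\log h|$, $\ell=h^{2/5}L^{-3/5}$ and $\rho=h^{4/5}L^{-1/5}$, so that $\rho\ge h$.
Take $\nu$ from Lemma~\ref{lem:spread}. Let $B(z)$ be the union of the triangles within
distance $\rho$ of $z$. It has area at least $c\rho^2$ and lies in the closed disc of
radius $2\rho$ about $z$. The field
\[
m(x)=\int\frac{1_{B(z)}(x)}{|B(z)|}\,d\nu(z)
\]
is piecewise constant, and $\|m\|_{L^1}\le\|\nu\|_\Mc\le C$. By Lemma~\ref{lem:spread},
$|m|\le C\rho^{-2}\cdot\rho/\ell$, and hence $\|m\|^2\le C/(\rho\ell)$.

By \eqref{adj} and \eqref{loglip}, $\|p_m-p_\nu\|_{L^1}\le C\rho L$. Thus \eqref{gapPhi} gives
$\Gc(m)\le\Gc(\nu)+C\rho L$. Lemma~\ref{lem:reg} and \eqref{adjweak} give
$\eta(m)\le C(h^s+h\|m\|)$. By Lemma~\ref{lem:abstract},
\[
\|y^*-y_h^*\|_h^2\le C\Big(\ell^2L^2+\rho L+\frac{h^2}{\rho\ell}+h^{2s}\Big).
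\]
Each of the first three terms equals $(hL)^{4/5}$. If $\omega<5\pi/7$, we may take $s>2/5$.
\end{proof}

Since $\beta\|\Delta_hv\|^2\le2\|v\|_h^2$, the control converges at least as fast.
\begin{corollary}
Under the assumptions of Theorem~\ref{thm:upper}, the same bound holds for
$\|u^*+\Delta_hy_h^*\|$.
\end{corollary}

\section{An Example and Lower Bounds}
In this section we perturb Saint-Venant's torsion function of the equilateral
triangle so that its gradient is largest at a single boundary point. We then
determine the order of the error analytically.

\begin{exam}\label{ex}
Let $\Omega$ have the vertices $(\pm1/\sqrt3,0)$ and $(0,1)$, and let $\beta>0$ be
arbitrary. Put $\ev=(0,1)$ and
\[
q(x)=x_1^2+x_2,\qquad y_0(x)=x_2\big((1-x_2)^2-3x_1^2\big).
\]
Then $|x|^2\le q(x)$ on $\bar\Omega$, $y_0=0$ on $\partial\Omega$ and $-\Delta y_0=4$. On the base,
$|\nabla y_0|=1-3x_1^2$. As $|\nabla y_0|^2$ is subharmonic and has the symmetries of the
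triangle, $|\nabla y_0|\le1$ with equality only at the midpoints of the three sides.

For small $d>0$ let $x_d=(0,2d)$. Let $\theta(x)=\exp(-1/(d^2-|x-x_d|^2))$ for
$|x-x_d|<d$ and $\theta=0$ elsewhere, and put $\zeta=S\theta$. This function is even in
$x_1$. By repeated odd reflection it belongs to $C^\infty(\bar\Omega)$. Outside the disc it
equals $\|\theta\|_{L^1}G(\cdot,x_d)$, by the mean value property.

Let $P$ be the Poisson kernel at the origin, that is,
$(P,\phi)=\partial_2S\phi(0)$. It is positive and harmonic in $\Omega$, and
$P(x)=x_2/(\pi|x|^2)+O(1)$ near $0$. Since $P(x_d)\to\infty$ as $d\to0$, \eqref{green}
allows us to fix $d$ so that $|\nabla\zeta|$ is strictly larger at the origin than at the
other two midpoints.

Choose $\kappa\in C_c^\infty(\Omega)$ with $0\le\kappa\le1$ and $\kappa=1$ on the support of
$\theta$. For a small $\alpha\in(0,1]$, fixed in the next lemma, define
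\begin{gather*}
y^*=\frac{y_0+\alpha\zeta}{1+\alpha\,\partial_2\zeta(0)},\qquad
u_a=\frac4{1+\alpha\,\partial_2\zeta(0)},\qquad u_b=6,\\
u^*=-\Delta y^*=u_a\Big(1+\frac{\alpha\theta}4\Big),\qquad
y_d=y^*-\Delta\big(\kappa(P+\beta u^*)\big).
\end{gather*}
All these functions lie in $C^\infty(\bar\Omega)$, and $0<u_a\le u^*\le5$. We have
$\nabla y^*(0)=\ev$, and the adjoint state \eqref{adj} of the zero measure is
\begin{equation}\label{p0}
p_0=-\kappa(P+\beta u^*).
\end{equation}
\end{exam}

\begin{lemma}\label{lem:ex}
For small $\alpha$, Example~\ref{ex} satisfies the Slater condition, $y^*$ is its optimal
state, and
\begin{equation}\label{growth}
1-|\nabla y^*|\ge cq\qquad\text{on }\bar\Omega .
\end{equation}
If $\rho$ is small and $B\subset\Omega\cap\{q\le\rho\}$ has positive area, then
$m_B:=|B|^{-1}1_B\,\ev$ satisfies $\Gc(m_B)\le C\rho$.
\end{lemma}
\begin{proof}
The function $F=|\nabla(y_0+\alpha\zeta)|^2$ is smooth and even in $x_1$. For $\alpha=0$ we have
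$\partial_1^2F(0)=-12$ and $\partial_2F(0)=-8$. Hence $F(0)-F\ge3q$ on a fixed neighborhood of
the origin for all small $\alpha$. On fixed neighborhoods of the other midpoints,
$\sqrt F\le1+\alpha|\nabla\zeta|<\sqrt{F(0)}$. On the rest of $\bar\Omega$, $F<1$ for small
$\alpha$. Fixing such an $\alpha$, we obtain \eqref{growth}, and so $y^*\in\Kc$.

Near the origin $\nabla y^*\cdot\nabla\zeta\ge c$. Therefore $\hat y=y^*-t\zeta$ is a Slater
point for small $t>0$.

Next let $m$ be $\ev$ times the Dirac measure at a point $z\in\bar\Omega$ close to $0$. We
claim that $\Gc(m)\le Cq(z)$. For $z=0$ this proves optimality by
Theorem~\ref{thm:kkt}, and averaging over $z\in B$ proves the last assertion.

By smoothness and symmetry, $\Gc_1(m)=1-\partial_2y^*(z)\le Cq(z)$. For $u\in U$ put
$\phi=u-u^*$ and $v=S((1-\kappa)\phi)$. Since $u^*=u_a$ wherever $\kappa<1$, we have
$0\le(1-\kappa)\phi\le6$. Hence $v\ge0$ and $|\nabla v|\le C$. By \eqref{adj} and \eqref{p0},
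\begin{equation}\label{three}
(p_m+\beta u^*,\phi)=\beta(u^*,(1-\kappa)\phi)
+\big[\partial_2S(\kappa\phi)(z)-\partial_2S(\kappa\phi)(0)\big]+\partial_2v(z).
\end{equation}
The first term is nonnegative. The second is at least $-C|z|\,\|\phi\|$, because
$S(\kappa\phi)$ extends harmonically across the base near $0$.

We show that $\partial_2v(z)\ge-Cz_2$. This is clear if $z_2=0$. Otherwise compare
\[
W(x)=v(x_1,2z_2-x_2)-v(x)\qquad\text{and}\qquad
Z(x)=-A(z_2-x_2)\big(x_2+(x_1-z_1)^2\big)
\]
on the rectangle $|x_1-z_1|<1/4$, $0<x_2<z_2$. On the top $W=Z=0$, and on the bottom
$W\ge0\ge Z$. On the lateral sides $W\ge-C(z_2-x_2)\ge Z$ if $A$ is a large constant.
Inside, $\Delta W\le6\le A\le\Delta Z$. The maximum principle gives $W\ge Z$. Put $x_1=z_1$,
divide by $z_2-x_2$ and let $x_2\uparrow z_2$. This gives $2\partial_2v(z)\ge-Az_2$.

Now \eqref{three} and Young's inequality yield $\Gc_2(m)\le C(z_2+|z|^2)\le Cq(z)$.
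\end{proof}

From here on the data are those of Example~\ref{ex}, and $\varepsilon=\|y^*-y_h^*\|_h$. By
Proposition~\ref{prop:feas} the discrete problem has piecewise constant multipliers
$\lambda_h$ and $m_h$:
\begin{equation}\label{dkkt}
R_h(v)=-(\lambda_h,\Delta_hv)-(m_h,\nabla v)\qquad\forall v\in V_h .
\end{equation}
Here $m_h\cdot Q_h\nabla y_h^*=|m_h|$, $u_h=u_a$ where $\lambda_h>0$, and $u_h=u_b$ where
$\lambda_h<0$. By \eqref{pi}, the right side of \eqref{dkkt} equals $R_h(\pi_hv)$ for every
$v\in X_h$. If $\varepsilon\le1$, then $\|y_h^*\|_h\le C$, and therefore
\begin{equation}\label{bounded}
|(\lambda_h,\Delta_hv)+(m_h,\nabla v)|\le C\|v\|_h\qquad\forall v\in X_h .
\end{equation}
The next lemma shows that $m_h$ concentrates at the origin.

\begin{lemma}\label{lem:mult}
There is $\varepsilon_0>0$ such that, on every shape regular mesh with $\varepsilon\le\varepsilon_0$,
\[
\|m_h\|_{L^1}\le C,\qquad(q,|m_h|)\le C\Dc_h\le C\varepsilon,\qquad(m_h,\ev)\ge\tfrac12 .
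\]
\end{lemma}
\begin{proof}
For $y=Su$ with $u\in U$, the right side of \eqref{dkkt} at $v=y-y_h^*$ equals
\[
R_h(\pi_hy-y_h^*)=(\lambda_h^+,u-u_a)+(\lambda_h^-,u_b-u)
+\int_\Omega\big(|m_h|-m_h\cdot\nabla y\big)\,dx .
\]
By \eqref{bounded} this is at most $C\|y-y_h^*\|_h$. The choice $y=\hat y$ bounds
$\|m_h\|_{L^1}$. The choice $y=y^*$, together with \eqref{growth}, gives
\[
(\theta,|\lambda_h|)+(q,|m_h|)\le C\Dc_h\le C\varepsilon .
\]
In particular, by the Cauchy--Schwarz inequality,
\begin{equation}\label{moment}
(|x|,|m_h|)\le C\varepsilon^{1/2}.
\end{equation}
We now compute $R_h(\pi_h\zeta)$ in two ways. By \eqref{dkkt} and the last two estimates,
\[
R_h(\pi_h\zeta)=(\lambda_h,\theta)-(m_h,\nabla\zeta)=-\partial_2\zeta(0)\,(m_h,\ev)+O(\varepsilon^{1/2}).
\]
By the definition of $R_h$, \eqref{pi} and \eqref{p0},
\[
R_h(\pi_h\zeta)=(p_0+\beta u^*,\theta)+O(\varepsilon+h)=-\partial_2\zeta(0)+O(\varepsilon+h).
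\]
Thus $(m_h,\ev)=1+O(\varepsilon^{1/2}+h)$.

It remains to see that small $\varepsilon$ forces small $h$. The function $y^*$ is not a
polynomial on any open set. Indeed, $\theta$ is analytic and not a polynomial in its
disc, and the same is true of $G(\cdot,x_d)$ in $\Omega\setminus\{x_d\}$. By compactness, the
$L^2$ distance from $y^*$ to $\mathbb P_k$ has a positive lower bound over all discs in
$\bar\Omega$ of a given radius. Some triangle contains a disc of radius $ch$. Hence
$\varepsilon>0$, and $h\to0$ as $\varepsilon\to0$, uniformly over the meshes.
\end{proof}

\begin{theorem}\label{thm:lower}
For Example~\ref{ex}, on all sufficiently fine quasi-uniform meshes,
\[
c\,h^{2/5}\le\|y^*-y_h^*\|_h\le C\,h^{2/5},\qquad\text{whereas}\qquad\|y^*-\pi_hy^*\|_h\le Ch .
\]
\end{theorem}
\begin{proof}
The last estimate follows from \eqref{pi}. Let $B$ be the union of the triangles that
meet $\{q\le h^{4/5}\}$. Then $q\le Ch^{4/5}$ on $B$, and $|B|\ge ch^{6/5}$.
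Lemma~\ref{lem:ex} gives $\Gc(m_B)\le Ch^{4/5}$, and \eqref{adjweak} gives
$\eta(m_B)^2\le Ch^2|B|^{-1}\le Ch^{4/5}$. By Lemma~\ref{lem:abstract},
\begin{equation}\label{exupper}
\varepsilon^2+\Dc_h\le Ch^{4/5}.
\end{equation}
This is the upper bound, and it shows that Lemma~\ref{lem:mult} applies.

Let $\rho=Mh^{4/5}$, with a constant $M\ge1$ to be chosen. Fix a smooth function $\psi$
equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
\[
\varphi(x)=x_2\,\psi\big(q(x)/\rho\big).
\]
For small $h$ this function vanishes on $\partial\Omega$. We have $|\nabla\varphi|\le C$ with $C$
independent of $\rho$, and $\nabla\varphi=\ev$ on $\{q<\rho\}$. Thus
$|\nabla\varphi-\ev|\le Cq/\rho$. By Lemma~\ref{lem:mult} and \eqref{exupper},
\[
(m_h,\nabla\varphi)\ge\frac12-\frac{C\Dc_h}\rho\ge\frac12-\frac CM\ge\frac14
\]
once $M$ is fixed large enough.

Take $v=\pi_h^0\varphi$. At most $C\rho^{3/2}h^{-2}\le Ch^{-4/5}$ triangles meet the support
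of $\varphi$, so \eqref{pi0} gives $\|v\|_h\le Ch^{-2/5}$. Since $Q_h\Delta_hv=0$, the control
multiplier drops out of \eqref{dkkt}, and $R_h(v)=-(m_h,\nabla\varphi)$. For the same reason,
Lemma~\ref{lem:cons} with $m=0$ gives $|\Ac_h(y^*,v)-(y_d,v)|\le Ch\|v\|_h$. Therefore
\[
\frac14\le|R_h(v)|\le(\varepsilon+Ch)\|v\|_h\le C(\varepsilon+h)\,h^{-2/5},
\]
and $\varepsilon\ge ch^{2/5}$ for small $h$.
\end{proof}

The weak coupling is also visible when the computed control is applied to the
state equation.
\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, $|\nabla Su_h(0)|\ge1+ch^{4/5}$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:cons} with $m=0$ and $v=y_h^*-\pi_hy^*$ gives
\[
0\ge-\Dc_h=\varepsilon^2+(p_0+\beta u^*,u_h-u^*)+O(h).
\]
The bounds are constant, so $u_h\in U$, and \eqref{kkt} gives
$(p_0+P+\beta u^*,u_h-u^*)\ge0$. Hence
$\partial_2Su_h(0)-1=(P,u_h-u^*)\ge\varepsilon^2-Ch$.
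\end{proof}

\begin{remark}
In Example~\ref{ex} any multiplier $\mu$ is a multiple of $\ev$ times the Dirac measure at
$0$. The factor is $1$, because $\lambda=0$ where $\theta>0$. So
$\lambda=(1-\kappa)(P+\beta u^*)$ is unique, and it is not in $L^2(\Omega)$. The proof of
\cite[Theorem~4.1]{PS} uses $\lambda\in W^{\gamma,2/(1+\delta)}(\Omega)$. Its exponent is positive
only if $\gamma>\delta$, and then this space embeds in $L^2(\Omega)$. That regularity therefore
does not follow from the Slater condition, even when the data and the optimal state
are smooth.
\end{remark}

Local refinement removes most of the loss, but not all of it.

\begin{theorem}\label{thm:graded}
For Example~\ref{ex}, every triangulation with $N$ triangles satisfies
\[
\|y^*-y_h^*\|_h\ge cN^{-1/2}\log N,
\]
where $c>0$ depends only on the data, on $k$ and on a lower bound for the angles.
Conversely, for every large $N$ there is a triangulation with at most $N$ triangles,
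and with angles at least $\pi/6$, on which $\|y^*-y_h^*\|_h\le CN^{-1/2}\log N$.
\end{theorem}
\begin{proof}
For the lower bound we may assume $\varepsilon\le\min\{\varepsilon_1,N^{-1/4}\}$, where
$\varepsilon_1\le\varepsilon_0$ is a small constant. Extend $\lambda_h$ by zero, and let
$\Lambda=\sum_e|e|\,|[\lambda_h]_e|$ be its total variation in $\mathbb R^2$. The sum runs over all
edges, and $[\,\cdot\,]_e$ denotes the jump. We estimate $\Lambda$ from both sides.

Let $v\in V_h^{\min}$ have zero vertex values and zero edge means, and let its normal
derivative have mean $\pm1$ on each edge. Choose the signs so that
$-(\lambda_h,\Delta_hv)=\Lambda$. Since $Q_h\nabla v=0$, it is now the gradient multiplier that drops
out of \eqref{dkkt}, and $R_h(v)=\Lambda$. By scaling, $|v|+|\nabla v|\le C$ and
$\|v\|_h\le CN^{1/2}$. Integration by parts gives
\[
(D^2y^*,D_h^2v)=-(\nabla\Delta y^*,\nabla v)+\sum_e\int_e(D^2y^*\,n_e)\cdot[\nabla v]_e\,ds .
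\]
On an interior edge $[\nabla v]_e$ has mean zero, so the edge contributes $O(|e|^2)$. A
boundary edge contributes $O(|e|)$. By shape regularity the whole expression is
bounded. Hence
\begin{equation}\label{tv}
\Lambda=\Ac_h(y_h^*-y^*,v)+\Ac_h(y^*,v)-(y_d,v)\le C(N^{1/2}\varepsilon+1).
\end{equation}

Next fix a smooth cutoff $\chi$, equal to $1$ near $0$ and supported in $\{|x|<1/4\}$, and put
\[
\xi(x)=-\chi(x)\,x_2\log(|x|^2+\varepsilon).
\]
Then $\xi\in H^2(\Omega)\cap H^1_0(\Omega)$, $\nabla\xi(0)=|\log\varepsilon|\,\ev$ and
$|D^2\xi|\le C(|x|+\varepsilon^{1/2})^{-1}$. In particular $\|\xi\|_h\le C|\log\varepsilon|^{1/2}$. By
Lemma~\ref{lem:mult} and \eqref{moment},
\[
(m_h,\nabla\xi)\ge\tfrac12|\log\varepsilon|-C\varepsilon^{-1/2}(|x|,|m_h|)\ge\tfrac12|\log\varepsilon|-C .
\]
The identity $\operatorname{div}(x/|x|)=1/|x|$ gives Hardy's inequality
$(|\lambda_h|,|x|^{-1})\le\Lambda$. Hence $|(\lambda_h,\Delta\xi)|\le C\Lambda$, and \eqref{bounded} yields
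\[
\tfrac12|\log\varepsilon|-C\le C\Lambda+C|\log\varepsilon|^{1/2}.
\]
If $\varepsilon_1$ is small enough, this and \eqref{tv} imply $|\log\varepsilon|\le CN^{1/2}\varepsilon$.
Since $|\log\varepsilon|\ge\frac14\log N$, the lower bound follows.

For the converse let $t>0$ be small. Starting from $\Omega$, apply newest vertex
bisection, marking $T$ as long as
\[
h_T>t\big(\operatorname{dist}(0,T)+t^2\big).
\]
All angles produced are at least $\pi/6$. Marked triangles belong to $O(|\log t|)$
generations. Each lies within distance $h_T/t$ of the origin, so there are
$O(t^{-2})$ of them in each generation. Conforming closure increases the total number
by at most a constant factor \cite{BDD}. The final mesh thus has at most
$Ct^{-2}|\log t|$ triangles, and $h_\Tc(x)\le t(|x|+t^2)$.

Let $B$ be the union of the triangles that meet $\{|x|\le t^2\}$, and let $m=m_B$. Then
$B\subset\{|x|\le2t^2\}$ and $|B|\ge ct^4$. So $\Gc(m)\le Ct^2$ by Lemma~\ref{lem:ex}, and
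$\|\nabla p_m\|\le Ct^{-2}$ by \eqref{adjweak}. For $|x|\ge4t^2$, \eqref{green} gives
$|\nabla p_m(x)|\le C|x|^{-2}$. Consequently
\[
\|h_\Tc\nabla p_m\|^2\le Ct^6\,t^{-4}+Ct^2\int_{4t^2\le|x|\le1}|x|^{-2}\,dx\le Ct^2|\log t| .
\]
Lemma~\ref{lem:abstract} gives $\varepsilon^2\le Ct^2|\log t|$. It remains to take
$t^2=AN^{-1}\log N$ with a large constant $A$.
\end{proof}

\end{document}
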